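# Exclusion regions for nonlinear equations under random affine perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract** Existence tests and exclusion regions work only at zeros where the Jacobian is not too close to singular. Sard's theorem provides such zeros after a random perturbation, but its quantitative forms lose a factor exponential in the dimension.

This paper shows that the exponential loss can be avoided. Take $m\le n$ equations on a box in $\mathbb R^n$ whose Jacobian has norm and Lipschitz constant at most $M$. Add an affine map with independent Gaussian coefficients of standard deviation $\sigma$. With probability $1-\theta$, a prescribed set either contains no point with residual at most $\eta$, or is within distance $\theta$ of an exact zero at which all singular values of the Jacobian are at least $\eta$. Here
$$\log(1/\eta)=(\log m)^{O(\log\log m)}\,\log\frac{nM}{\sigma\theta}.$$
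No rank condition is assumed. If a Lipschitz objective and the size of the box are perturbed as well, one obtains verifiable, nearly optimal feasible points. For $m=n$ the global minimizer itself has an exclusion region of radius $\eta/M$. Examples show that the bound cannot hold for all zeros, and that it fails if only the right-hand side is perturbed.

**Keywords** exclusion region · existence test · equality constraints · global optimization · branch and bound · condition number · smoothed analysis

**Mathematics Subject Classification (2020)** 65H10 · 65G20 · 90C26 · 60G15

## 1 Introduction

A rigorous branch and bound method has to show for each box that it is irrelevant, or else to prove that a solution exists nearby. Schichl and Neumaier (2004) and Schichl, Markót and Neumaier (2014) construct for this purpose an inclusion region, which contains a solution, and a surrounding exclusion region, which need not be searched. This suppresses the cluster effect of Du and Kearfott (1994). However, the regions shrink with the smallest singular value of the Jacobian, and the latter authors single out ill-conditioned zeros as the case that remains untreated.

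We ask whether a small random perturbation removes this obstacle for arbitrary smooth equations in high dimension. In terms of the number of digits needed, it almost entirely does.

Throughout, $1\le m\le n$ and $X=[-2,2]^n$. The map $F:X\to\mathbb R^m$ is continuously differentiable, and for some $M\ge1$
$$\|F'(x)\|\le M,\qquad \|F'(x)-F'(y)\|\le M\|x-y\|\qquad(x,y\in X).\tag{1}$$
We put $\hat x=(1,x^T)^T$ and consider
$$G(x):=F(x)+\sigma W\hat x=0,\tag{2}$$
where $W\in\mathbb R^{m\times(n+1)}$ is **standard Gaussian**, that is, has independent $N(0,1)$ entries.

Unmarked norms are Euclidean or spectral, and $B(z,r)$ is a closed ball. The singular values of a matrix with $m$ rows are $s_1\ge\dots\ge s_m$, and $s_0:=\infty$. A point $x\in X$ is an **$\eta$-zero** if $\|G(x)\|\le\eta$. It is an **$\eta$-regular zero** if $G(x)=0$ and $s_m(G'(x))\ge\eta$.

Let $0<\sigma,\theta\le\frac12$, and with a sufficiently large absolute constant $C$ put
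$$\mu:=\log(m+15),\qquad \eta:=\Big(\frac{\sigma\theta}{nM}\Big)^{\mu^{C\log\mu}}.\tag{3}$$
The main result, Theorem 2, concerns any fixed compact set $S\subseteq[-1,1]^n$. With probability at least $1-\theta$, either $S$ contains no $\eta$-zero, or there is an $\eta$-regular zero within distance $\theta$ of $S$. The exponent in (3) grows more slowly than every positive power of $m$.

Section 2 discusses earlier work and the idea of the proof, and Section 3 collects the tools. Section 4 shows how to shorten a list of boxes without losing solvability. The main theorem is proved in Section 5 and applied to optimization problems in Section 6. Section 7 gives two examples.

## 2 Ill-conditioned zeros

For linear equations, Gaussian perturbations give polynomial condition numbers (Sankar, Spielman and Teng 2006). For complex polynomial systems, Bürgisser and Cucker (2011) bound the mean square condition over the zeros of a perturbed system. Their argument uses that the number of zeros is almost surely the Bézout number.

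The number of real zeros can instead be exponentially large for some perturbations and zero for most others. The general estimates known to us therefore control all zeros at once. This applies to the quantitative Sard theorem of Yomdin (1983) and to the analysis of real zero counting by Cucker et al (2012). For a fixed degree or smoothness they give bounds for $\log(1/\eta)$ that grow at least linearly with $n$. Example 2 shows that this cannot be avoided in a statement about all zeros of (2).

In optimization, generic regularity goes back to Spingarn and Rockafellar (1979). Bolte, Hochart and Pauwels (2018) show that there can be exponentially many singular perturbations along a line. Convergent verified upper bounds for equality constrained problems are obtained by Füllner, Kirst and Stein (2021) under regularity assumptions.

Our proof alternates two operations. Suppose that the Jacobian has at most $k$ small singular values on a list of boxes, and take $m=n$ for simplicity.

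1. We reveal part of the noise and discard most of the boxes. If many boxes are still nearly feasible, a small group of them is almost certain to contain a solution. Repeating this leaves a list whose length is exponential in $k$ only.
2. Having $l$ small singular values is an event of codimension $l^2$. On the short list, a union bound thus replaces $k$ by about $\sqrt k$.

After $O(\log\log m)$ rounds one small singular value is left, and a monotonicity argument removes it.

Several ideas come from elsewhere. The first operation is similar in spirit to the sparsification of Boolean formulas by Gopalan, Meka and Reingold (2013). It uses that Gaussian polynomials nearly lose degree when most of the noise is fixed; see O'Donnell, Servedio and Tan (2020). The second moment estimate in Proposition 2 follows the energy method of Kaufman (1968). Lemma 3 contains a continuous form of the isolation lemma; see Mulmuley, Vazirani and Vazirani (1987) and Beier and Vöcking (2006).

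## 3 Prerequisites

We use the following simple test of Kantorovich type; compare Schichl, Markót and Neumaier (2014, Corollary 1).

**Proposition 1** *Let $H:X\to\mathbb R^m$ have an $M$-Lipschitz derivative. Let $s=s_m(H'(z))>0$ and $r^i=2\|H(z)\|/s$. If $r^i\le s/(2M)$ and $B(z,r^i)\subseteq X$, then the inclusion region $B(z,r^i)$ contains a zero of $H$. If $m=n$, the exclusion region $\{x\in X:\|x-z\|<s/M\}$ contains at most one zero.*

*Proof* The map $u\mapsto u-H(z+H'(z)^+u)$ has Lipschitz constant at most $Mr^i/s\le\frac12$ on the ball $\|u\|\le2\|H(z)\|$, and it maps this ball into itself. Its fixed point gives the zero. On the exclusion region $\|H'(x)-H'(z)\|<s$, so $H$ is injective there if $m=n$. □

For a square integrable function $Z$ of independent standard normal variables, $\|Z\|_2$ denotes the $L^2$ norm. We write $Z_{>D}$ for the part of its Hermite expansion of degree greater than $D$. If $\xi,\xi'$ are unit vectors, $Z=g(W\xi)$ and $Z'=g'(W\xi')$ with arbitrary square integrable functions $g,g'$, then
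$$|\mathbb E\,Z_{>D}Z'_{>D}|\le|\xi^T\xi'|^D\,\|Z\|_2\|Z'\|_2.\tag{4}$$
Indeed, the components of degree $j$ have inner product $(\xi^T\xi')^j$ times that of the corresponding components of $g$ and $g'$; see O'Donnell (2014, Chapter 11).

**Theorem 1** (Carbery and Wright 2001, Theorem 8) *There is an absolute constant $C_0$ such that every nonzero polynomial $u$ of degree at most $d$ in independent standard normal variables satisfies $\Pr(|u|\le\gamma\|u\|_2)\le C_0d\gamma^{1/d}$ for all $\gamma>0$.*

**Lemma 1** *Write $W=\sqrt{1-\tau^2}\,Y+\tau W_1$ with independent standard Gaussian $Y,W_1$. Let $Z=Z(W)\ge0$ be square integrable, and let $\mathcal B$ be the event $\Pr(Z=0\mid Y)\ge\alpha$, where $\alpha>0$. For all integers $d,D\ge1$,*
$$\mathbb E[Z\,1_{\mathcal B}]\le\Big(\frac{2C_0d}{\alpha}\Big)^d\sqrt{\frac2\alpha}\,\Big((D\tau^2)^d\|Z\|_2^2+\|Z_{>D}\|_2^2\Big)^{1/2}.$$

*Proof* For fixed $Y$, let $u$ be the orthogonal projection of $Z$ onto the polynomials of degree at most $d$ in $W_1$. Let $R(Y)=\|Z-u\|_2$, where the norm is taken over $W_1$. The normalized Hermite polynomials satisfy
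$$h_j(\sqrt{1-\tau^2}\,y+\tau w)=\sum_{i=0}^j\Big(\tbinom ji\tau^{2i}(1-\tau^2)^{j-i}\Big)^{1/2}h_{j-i}(y)h_i(w).$$
Hence the component of $Z$ of degree $j$ contributes the fraction $\Pr(\mathrm{Bin}(j,\tau^2)>d)$ of its squared norm to $\mathbb ER^2$. This fraction is at most $\min(1,(j\tau^2)^d)$, so
$$\mathbb ER^2\le(D\tau^2)^d\|Z\|_2^2+\|Z_{>D}\|_2^2.$$
On $\mathcal B$, Chebyshev's inequality gives $\Pr(|u|\le R\sqrt{2/\alpha}\mid Y)\ge\alpha/2$. By Theorem 1,
$$\mathbb E[Z\mid Y]\le\|u\|_2\le(2C_0d/\alpha)^d\sqrt{2/\alpha}\,R.$$
Integration over $\mathcal B$ completes the proof. □

**Lemma 2** *Let $A\in\mathbb R^{m\times n}$ have independent Gaussian rows with arbitrary means and covariances at least $\gamma^2I$. For $1\le l\le m$,*
$$\Pr\big(s_{m-l+1}(A)\le t\big)\le(m^2t/\gamma)^{l(n-m+l)}.$$

*Proof* On this event there is an $l\times m$ matrix $U$ with orthonormal rows and $\|UA\|\le t$. Choose an $l\times l$ submatrix $U_I$ with maximal absolute determinant. By Cramer's rule the entries of $U_I^{-1}U$ are bounded by $1$, so $\|U_I^{-1}\|\le m$. Therefore each row of $A$ indexed by $I$ is within $mt$ of the span of the rows outside $I$.

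This span has codimension at least $n-m+l$. For fixed $I$ the probability is thus at most $(mt/\gamma)^{l(n-m+l)}$, and there are at most $m^l$ sets $I$. □

We fix some conventions for Sections 4–6. Put
$$P:=\big(C_1nM/(\sigma\theta)\big)^{10},$$
where the absolute constant $C_1$ is large enough to absorb all numerical factors. In Propositions 2–5, $\eta$ is any number with
$$0<\eta\le P^{-4},\qquad n\log(1/\eta)\le\sqrt P.\tag{5}$$
In particular $e^{-P}\le\eta^{100}$.

Call $W$ **tame** if $\|W\|\le P/(2\sqrt{4n+1})$. By Gaussian concentration, a standard Gaussian matrix is tame except with probability $e^{-P}$. Since $\|\hat x\|^2\le4n+1$, a representation $G=H+\varepsilon W\hat x$ with tame $W$ gives
$$\|G-H\|\le\varepsilon P,\qquad\|G'-H'\|\le\varepsilon P\qquad\text{on }X.\tag{6}$$

To **reveal the noise down to** $\varepsilon_1<\varepsilon$ means to write $\varepsilon W=\sqrt{\varepsilon^2-\varepsilon_1^2}\,Y+\varepsilon_1W_1$ and to condition on $Y$. Then $G=H_1+\varepsilon_1W_1\hat x$, where $H_1-H$ is a known affine map and $W_1$ is standard Gaussian. If we start from (2) and both $W$ and $W_1$ are tame, then $\|H_1'\|\le M+P/2\le P-1$.

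All events below are Boolean combinations of projections of Borel sets, and hence measurable.

## 4 Discarding cells

In this section $H:X\to\mathbb R^m$ is a fixed map with $M$-Lipschitz derivative, $W$ is standard Gaussian, and
$$G=H+\varepsilon W\hat x,\qquad\|H'\|\le P,\qquad\rho\le P^{-4},\qquad\varepsilon\le\rho^{10}.\tag{7}$$
We fix $1\le k\le m$ and put
$$p:=n-m,\qquad q:=p+k.$$

**Definition 1** A **cell** is a cube $Q\subseteq X$ of side $\rho^2$ whose center $z$ satisfies $s_{m-k}(H'(z))\ge\rho$.

Given a cell, let $J=H'(z)$. Split $\mathbb R^m=U_1\oplus U_2$ and $\mathbb R^n=V_1\oplus V_2$ orthogonally, where $U_1$ and $V_1$ are spanned by the first $m-k$ left and right singular vectors of $J$. Then $\dim U_2=k$, $\dim V_2=q$ and $JV_2\subseteq U_2$. The restriction $J_1:V_1\to U_1$ satisfies $\|J_1^{-1}\|\le1/\rho$. Let $\Delta=|\det J_1|$, and let $\pi_i$ be the projection onto $U_i$.

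Let $\varphi_{t,i}$ be the uniform probability density on the ball of radius $t$ in $U_i$, and put $\varphi_t(w)=\varphi_{t,1}(\pi_1w)\varphi_{t,2}(\pi_2w)$. If $k=m$, we read $\Delta$ and $\varphi_{t,1}$ as $1$. For compact $A\subseteq Q$ define
$$N_t(A):=\Delta\int_A\varphi_t(G(x))\,dx.$$
If $N_{\eta/2}(A)>0$, then $A$ contains an $\eta$-zero. For $t\ge\eta/2$, (5) gives
$$\Delta\varphi_t\le(2P^2/\eta)^n\le e^{4\sqrt P}.\tag{8}$$
The point of the next estimates is that their exponents involve $q$ rather than $n$.

**Proposition 2** *Let $\eta/2\le t\le\varepsilon$.*

*(i) $\|N_t(Q)\|_2\le\varepsilon^{-2q}$.*

*(ii) If $W$ is tame, $\|G(x_0)\|\le t/2$ and $B(x_0,4t/\rho)\subseteq Q$, then $N_t(B(x_0,4t/\rho))\ge t^pP^{-4q}$.*

*Proof* Suppose that $\pi_1W$ is tame. On $Q$ we then have
$$\|\pi_1(G'-J)\|\le M\sqrt n\rho^2+\varepsilon P\le\rho/P.$$
Let $\Phi(x)=(\pi_1G(x),v)$, where $v$ is the $V_2$-component of $x-z$. The map $\Phi$ is injective on $Q$. Its absolute Jacobian determinant lies between $(1-1/P)^n\Delta$ and $(1+1/P)^n\Delta$, hence in $[\Delta/2,2\Delta]$.

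(i) By (8), the event that $\pi_1W$ is not tame contributes at most $1$ to $\mathbb EN_t(Q)^2$. Condition on a tame $\pi_1W$. This fixes $\Phi$ and does not affect $\pi_2W$. A change of variables and Jensen's inequality give
$$N_t(Q)^2\le4\int\varphi_{t,1}(w)\Big(\int\varphi_{t,2}\big(\pi_2G(\Phi^{-1}(w,v))\big)\,dv\Big)^2dw,$$
where the inner integral is over those $v$ with $(w,v)\in\Phi(Q)$.

Let $x=\Phi^{-1}(w,v)$ and $y=\Phi^{-1}(w,v')$. The vector $\pi_2G(x)$ has density at most $\varepsilon^{-k}$. Given this vector, the coordinates of $\pi_2G(y)$ are independent normal variables with standard deviation $\varepsilon\operatorname{dist}(\hat y,\mathbb R\hat x)$. Moreover,
$$\operatorname{dist}(\hat y,\mathbb R\hat x)\ge\|x-y\|/\|\hat x\|,\tag{9}$$
and $\|x-y\|\ge\|v-v'\|$. Since also $\varphi_{t,2}\le(P/t)^k$, we obtain
$$\mathbb E\,\varphi_{t,2}(\pi_2G(x))\,\varphi_{t,2}(\pi_2G(y))\le(P/\varepsilon^2)^k\max(t,\|v-v'\|)^{-q}.$$
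Euclidean unit balls have volume less than $6$. The integral of $\max(t,\|v\|)^{-q}$ over the unit ball of $V_2$ is thus at most $6(1+q\log(1/t))\le18\sqrt P$. Altogether,
$$\mathbb EN_t(Q)^2\le1+432\sqrt P\,(P/\varepsilon^2)^k\le\varepsilon^{-4q}.$$

(ii) Now $\|G'-J\|\le\rho/P$ on $Q$. Take $w\in U_1$ and $v\in V_2$ with $\|w\|\le t$ and $\|v\|\le t/P^2$. On the ball $\|u\|\le3t/\rho$ in $V_1$, the map
$$u\mapsto u-J_1^{-1}\big(\pi_1G(x_0+u+v)-w\big)$$
has Lipschitz constant at most $1/P$, and it moves $0$ by at most $2t/\rho$. It therefore has a fixed point $u$.

The point $x=x_0+u+v$ lies in $B(x_0,4t/\rho)$ and satisfies
$$\pi_1G(x)=w,\qquad\|\pi_2G(x)\|\le t/2+t/P+4t/P\le t.$$
The admissible vectors $v$ fill a volume of at least $(t/P^3)^q$, and $\varphi_{t,2}\ge(2t)^{-k}$ on its support. The change of variables $\Phi$ gives the lower bound $\frac12(t/P^3)^q(2t)^{-k}\ge t^pP^{-4q}$. □

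We can now shorten a list of cells. The approximate zero that is retained may differ from the one we started with.

**Proposition 3** *Let $Q_1,\dots,Q_L$ be cells with disjoint interiors. Let $A_i\subseteq Q_i$ be compact sets at distance at least $\rho^3/2$ from $\partial Q_i$, and put $A_i^+=A_i+B(0,\rho^9)$. Let $\varepsilon'=\varepsilon\rho^{80}\ge\eta$.*

*After revealing the noise down to $\varepsilon'$ in two stages, one can choose from the revealed data an index set $I$ with*
$$|I|\le L^{3/4}(\varepsilon')^{-4q}\tag{10}$$
*such that the following holds except with probability $3\rho^{11}$. If some $A_i$ contains an $\eta$-zero, then so does some $A_i^+$ with $i\in I$.*

*Proof* We may assume $L\ge2$. Note that $L\le\rho^{-3n}$. Set
$$\alpha=\rho^{11},\qquad\tau=\rho^{78},\qquad D=\lceil\rho^{-7}\rceil,\qquad d=\Big\lceil\frac{\log L}{144\log(1/\rho)}\Big\rceil\le n.$$
Then
$$(D\tau^2)^d\le\frac1L,\qquad\Big(\frac{2C_0d}\alpha\Big)^d\sqrt{\frac2\alpha}\le\rho^{-12d-6}\le L^{1/12}\rho^{-18}.\tag{11}$$
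Split the indices into at most $2L^{1/3}$ groups of size at most $2L^{2/3}$. For a group $\Gamma$ let
$$Z_\Gamma=\sum_{i\in\Gamma}N_{\eta/2}(A_i^+).$$

*Step 1: high degree parts are almost orthogonal.* Points $x\in A_i^+$ and $y\in A_j^+$ with $i\ne j$ are at least $\rho^3/2$ apart. By (9), the angle between $\hat x$ and $\hat y$ has sine at least $\rho^3/P$. The $D$th power of its absolute cosine is therefore at most $e^{-P^2/2}$.

We apply (4) to the integrands and use (8). All cross terms in $\|(Z_\Gamma)_{>D}\|_2^2$ together are then at most $16^ne^{8\sqrt P-P^2/2}\le1$. Proposition 2(i) gives
$$\|(Z_\Gamma)_{>D}\|_2^2\le|\Gamma|\varepsilon^{-4q}+1,\qquad\|Z_\Gamma\|_2^2\le|\Gamma|^2\varepsilon^{-4q}.$$

Reveal the noise down to $\varepsilon\tau$, so that $G=H_1+\varepsilon\tau W_1\hat x$ with $Y,W_1$ as in Lemma 1. Let $\mathcal B$ be the event that $\Pr(Z_\Gamma=0\mid Y)\ge\alpha$ for every group. Lemma 1 and (11), summed over the groups, yield
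$$\mathbb E\Big[1_{\mathcal B}\sum_{i=1}^LN_{\eta/2}(A_i^+)\Big]\le5L^{3/4}\rho^{-18}\varepsilon^{-2q}.\tag{12}$$
Reveal the noise further, so that $G=H_2+\varepsilon'W_2\hat x$.

*Step 2: the choice outside $\mathcal B$.* Let $I$ be the first group with $\Pr(Z_\Gamma=0\mid Y)<\alpha$. It satisfies (10). Except with conditional probability $\alpha$, one of its sets $A_i^+$ contains an $\eta$-zero.

*Step 3: the choice on $\mathcal B$.* Put $t=\varepsilon\tau\rho$ and
$$I=\{i:\ \|H_2(x)\|\le t/4\text{ for some }x\in A_i\}.$$
Let $\mathcal T$ be the event that $W,W_1,W_2$ are tame. On $\mathcal T$ we have $\|G-H_2\|\le t/8$, and also $\eta\le t/8$. So $I$ contains every $i$ for which $A_i$ contains an $\eta$-zero. By Proposition 2(ii), on $\mathcal T$ each $i\in I$ satisfies
$$N_t(A_i^+)\ge t^pP^{-4q}\ge(\varepsilon')^q.\tag{13}$$

On $\mathcal T$, the value $\varphi_t(G(x))$ vanishes unless $\|H_1(x)\|\le2\varepsilon\tau P$. For such $x$, the logarithm of the conditional density of $G(x)$ given $Y$ varies by at most $12P\rho\le\log2$ on $B(0,2t)$. Both $\varphi_t$ and $\varphi_{\eta/2}$ are probability densities supported in this ball. Hence
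$$\mathbb E[1_{\mathcal T}N_t(A_i^+)\mid Y]\le2\,\mathbb E[N_{\eta/2}(A_i^+)\mid Y].$$
Together with (12) and (13), this gives
$$\mathbb E\big[1_{\mathcal B}1_{\mathcal T}|I|\big]\le10L^{3/4}\rho^{-18}\varepsilon^{-2q}(\varepsilon')^{-q}\le\alpha L^{3/4}(\varepsilon')^{-4q}.$$
If $I$ violates (10), we replace it by the empty set. By Markov's inequality, the total probability of failure is at most $2\alpha+3e^{-P}\le3\alpha$. □

## 5 Exclusion regions for perturbed systems of equations

Consider a grid of cubes of side $\rho^2$. The **core** of a cube is the set of its points at distance at least $\rho^3$ from its boundary. With $\mu$ from (3), put
$$T:=\lceil4\mu\rceil,\qquad\kappa:=250+2000T.$$

**Proposition 4** *Assume (7) with $\varepsilon=\rho^{10}$ and $\|H'\|\le P-1$. Let $1\le l\le k$ satisfy $l(p+l)\ge p+q$. Put $\rho'=\rho^\kappa$, and assume $\eta\le(\rho')^2$. Let $S\subseteq[-\frac32,\frac32]^n$ be a compact subset of the union of the cores, with $s_{m-k}(H')\ge2\rho$ on $S$.*

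*Except with probability $\rho^{10}$, the following holds. If $S$ contains an $\eta$-zero, then there is an $\eta$-zero $x$ with $\operatorname{dist}(x,S)\le\rho^8$ such that*
$$s_{m-l+1}(G'(y))\ge3\rho'\quad\text{for every $\eta$-zero }y\in B(x,\rho^3/4).$$

*Proof* Start with the cubes $Q_i$ that meet $S$, and with $A_i=S\cap Q_i$. Apply Proposition 3 conditionally $T$ times, each time passing to the selected sets $A_i^+$.

By (6), except with probability $(T+1)e^{-P}$, all the resulting maps $\tilde H$ satisfy $\|\tilde H'-H'\|\le\rho/2$. If one does not, we stop and count a failure. Otherwise (7) remains valid and the cubes remain cells. The sets grow in total by at most $T\rho^9\le\rho^8$, so they keep the distance $\rho^3/2$ from the boundaries of their cubes.

The final noise level is $\delta=\rho^{10+80T}$, and $\rho'=\delta^{25}$. We have $(3/4)^T\le1/m$ and $n\le mq$. By (10), the final number $L$ of cubes satisfies
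$$\log L\le(3/4)^T\,3n\log(1/\rho)+16q\log(1/\delta)\le17q\log(1/\delta).$$

Condition on the revealed data and put $t=\rho'\rho^2$. Using for each remaining cell its own $\Delta$ and $\varphi_t$, let
$$R=\sum_i\Delta\int_{Q_i}\varphi_t(G(x))\,1_{\{s_{m-l+1}(G'(x))\le4\rho'\}}\,dx.$$
Given $G(x)$, the rows of $G'(x)$ are independent Gaussian vectors with covariance
$$\delta^2\big(I-xx^T/\|\hat x\|^2\big)\succeq\frac{\delta^2}{4n+1}I.$$
Lemma 2 and Proposition 2(i) give
$$\mathbb ER\le\delta^{-19q}(\rho'/\delta^2)^{p+q}\le\delta^{-23q}(\rho')^{p+q}.$$

Suppose that the remaining noise is tame, and that an $\eta$-zero $y$ with $s_{m-l+1}(G'(y))<3\rho'$ lies in a remaining cube, at distance at least $\rho^3/4$ from its boundary. Then the indicator in $R$ equals $1$ on $B(y,4t/\rho)$. Proposition 2(ii) yields
$$R\ge t^pP^{-4q}\ge(\rho')^p\delta^q.$$
By Markov's inequality this has probability at most $\delta^{-24q}(\rho')^q\le\delta$.

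The failure probabilities add up to at most $3T\rho^{11}+(T+2)e^{-P}+\delta\le\rho^{10}$. □

For $p>0$, Proposition 4 does not allow $l=1$. The last small singular value is removed by following a curve on which all equations but one hold.

**Proposition 5** *Let $G$ be given by (1) and (2), let $\rho\le P^{-4}$ and $\eta\le\rho^{26}$, and let $S\subseteq[-\frac32,\frac32]^n$ be compact. Except with probability $\rho$, the following holds. If $S$ contains an $\eta$-zero $x_0$ with $s_{m-1}(G'(x_0))\ge3\rho$, then there is an $\eta$-regular zero within distance $\rho$ of $S$.*

*Proof* Put $t=\rho^{12}$, and write $G_{-i}$ for $G$ without its $i$th component. For indices $i,j$ and $u\in\rho^4\mathbb Z\cap[-2,2]$, call a $C^1$ curve $\gamma:[0,\rho^3]\to X$ an **$(i,j,u)$-arc** if

- it has speed at most $1$ and stays within distance $\rho$ of $S$;
- $G_{-i}=0$ and $s_{m-1}(G_{-i}')\ge\rho/P$ along it;
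- $\gamma_j(0)\le u-\rho^4$ and $\gamma_j(\rho^3)\ge u+\rho^4$.

These conditions do not involve row $i$ of $W$.

*Step 1: existence of an arc.* Suppose that $W$ is tame, so that $\|G'\|\le P$, and that $x_0$ exists. Choose $i$ where the last left singular vector of $G'(x_0)$ has its largest component in absolute value. Then $s_{m-1}(G'_{-i}(x_0))\ge3\rho/\sqrt m$, so $s_{m-1}(G'_{-i})\ge\rho/P$ on $B(x_0,\rho^2)$.

Proposition 1 gives a zero $y$ of $G_{-i}$ with $\|y-x_0\|\le2\eta P/\rho$. It satisfies $|G_i(y)|\le t$. For $m=1$ we take $y=x_0$.

The orthogonal projector $\Pi(x)$ onto $\ker G'_{-i}(x)$ has trace at least $1$. Its Lipschitz constant on $B(x_0,\rho^2)$ is at most $2MP/\rho$. Choose $j$ with $\Pi_{jj}(y)\ge1/n$, and solve $\dot\gamma=\Pi(\gamma)e_j$ with $\gamma(0)=y$. On $[0,\rho^3]$ we have $\dot\gamma_j\ge1/(2n)$, so $\gamma$ is an $(i,j,u)$-arc for some $u$. For a suitable sign $\chi=\pm1$,
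$$\chi G_i(\gamma(0))\le t,\qquad\chi G_i(\gamma(\rho^3))\ge0.\tag{14}$$

*Step 2: a transversal zero.* Fix one of the at most $P\rho^{-4}$ tuples $(i,j,u,\chi)$. Condition on all entries of $W$ except $W_{ij}$ and the constant term $W_{i0}$. This fixes the family of arcs, and
$$\chi G_i(x)=g(x)+a(x_j-u)+b,\qquad(a,b)=\chi\sigma(W_{ij},\,W_{i0}+uW_{ij}),$$
with a fixed function $g$. The pair $(a,b)$ has density at most $P$. It lies in $[-P,P]^2$ when $W$ is tame.

Cover the range of $b$ by at most $3P/t$ intervals of length $t$, and fix one of them. Consider the values $a\in[-P,P]$ for which (14) holds with some arc and some $b$ in the interval. If there are any, choose such a value $a_0$ within $t$ of their infimum, together with a corresponding arc $\gamma$.

For every $a\ge a_0+3t/\rho^4$ and every $b$ in the interval, $\chi G_i$ is negative at the start of $\gamma$ and positive at its end. Thus $G$ has a zero on this fixed arc. The remaining pairs $(a,b)$ that allow (14) have area at most $4t^2/\rho^4$.

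For each $a$, consider the values $b$ for which $G_i\circ\gamma$ has a zero with derivative at most $t^2$ in absolute value. By the one-dimensional area formula, they have measure at most $t^2$.

Summing over all tuples and intervals, the exceptional pairs have probability at most
$$P\rho^{-4}\cdot P\cdot\frac{3P}t\Big(\frac{4t^2}{\rho^4}+2Pt^2\Big)\le15P^3\rho^4\le\rho/2.$$
In all other cases covered by Step 1, there are a zero $x$ within $\rho$ of $S$ and a vector $v$ with
$$\|v\|\le1,\qquad G'_{-i}(x)v=0,\qquad|G'_i(x)v|\ge t^2,\qquad s_{m-1}(G'_{-i}(x))\ge\rho/P.$$

*Step 3: regularity.* Let $w\in\mathbb R^m$ be a unit vector. If $|w_i|\ge\rho^2$, then $\|G'(x)^Tw\|\ge|w^TG'(x)v|\ge\rho^2t^2$. Otherwise $\|G'(x)^Tw\|\ge\rho/(2P)-P\rho^2\ge\rho^2$. Hence $s_m(G'(x))\ge\rho^{26}\ge\eta$. □

**Theorem 2** *Let $F$ satisfy (1), let $0<\sigma,\theta\le\frac12$, and let $G$ and $\eta$ be given by (2) and (3). For every fixed compact set $S\subseteq[-1,1]^n$, with probability at least $1-\theta$ one of the following holds:*

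*(a) $\|G(x)\|>\eta$ for all $x\in S$;*

*(b) there is a point $x^*$ with $\operatorname{dist}(x^*,S)\le\theta$, $G(x^*)=0$ and $s_m(G'(x^*))\ge\eta$.*

*If $m=n$, then in case (b) no other zero is closer to $x^*$ than $\eta/M$.*

*Proof* Put $k_0=m$ and $k_{j+1}=\lceil\sqrt{k_j}\rceil-1$. Let $\nu$ be the first index with $k_\nu=1$. Since $k_{j+1}<\sqrt{k_j}$, we have $\nu=O(\log\mu)$. Define
$$\rho_0=P^{-4},\qquad\rho_{j+1}=\rho_j^\kappa,\qquad\eta_0=\rho_{\nu+1}^{26}.\tag{15}$$
Then $\log(1/\eta_0)=104\kappa^{\nu+1}\log P$ and $\kappa^{\nu+1}=\mu^{O(\log\mu)}=O(m)$. So $\eta_0$ satisfies (5) if $C_1$ is large, and it exceeds the number (3) if $C$ is large. The assertion becomes weaker as $\eta$ decreases, so we may prove it for $\eta=\eta_0$.

Let $\mathcal E_j$ be the event that there is an $\eta$-zero $x$ with
$$\operatorname{dist}(x,S)\le j\rho_0,\qquad s_{m-k_j}(G'(x))\ge3\rho_j.$$
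Then $\mathcal E_0$ is the complement of (a).

Fix $j<\nu$ and write $\rho=\rho_j$. A given point misses all cores for at most a fraction $2n\rho$ of the translates of the grid. By Fubini's theorem there is a fixed translate such that, with probability at most $2n\rho$, the event $\mathcal E_j$ occurs without a witness in a core.

Starting from (2), reveal the noise down to $\rho^{10}$, and call the known part $H$. Except with probability $2e^{-P}$, we have $\|H'\|\le P-1$ and $\|G'-H'\|\le\rho$. A witness in a core then belongs to the compact set
$$\{x\text{ in a core}:\ \operatorname{dist}(x,S)\le j\rho_0,\ s_{m-k_j}(H'(x))\ge2\rho\}.$$
Apply Proposition 4 to this set with $k=k_j$ and $l=k_{j+1}+1$. This is allowed because $l\ge2$ and $l^2\ge k$. We obtain
$$\Pr(\mathcal E_j\setminus\mathcal E_{j+1})\le2n\rho+2e^{-P}+\rho^{10}\le3n\rho_0.$$

Finally apply Proposition 5 with $\rho=\rho_\nu$ to $S+B(0,\nu\rho_0)$. The total probability of failure is at most $(3n\nu+1)\rho_0\le\theta$, and the zero found is within $(\nu+1)\rho_0\le\theta$ of $S$. The last assertion follows from Proposition 1. □

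## 6 Exclusion regions for perturbed optimization problems

Let $f:X\to\mathbb R$ be $M$-Lipschitz, and let $G$ be as in Theorem 2. We consider
$$\begin{aligned}\min\ &f_c(x):=f(x)-c^Tx\\ \text{s.t. }&G(x)=0,\quad x\in[-r,r]^n.\end{aligned}\tag{16}$$
Here $c$ is uniform on $[-\sigma,\sigma]^n$, $r$ is uniform on $[1-\sigma,1]$, and $c,r,W$ are independent. The relaxed optimal value is
$$v(r):=\min\{f_c(x):\ \|G(x)\|\le\eta,\ \|x\|_\infty\le r\},$$
with $\min\emptyset=\infty$.

**Lemma 3** *Fix any $\eta>0$ and $0<\lambda\le P^{-2}$. Except with probability $2P^{-1/2}$, either $v(r)=\infty$, or*
$$v(r-\lambda)\le v(r+\lambda)+P\lambda\tag{17}$$
*and the set*
$$\Sigma_\lambda=\{x:\ \|G(x)\|\le\eta,\ \|x\|_\infty\le r+\lambda,\ f_c(x)\le v(r+\lambda)+3P\lambda\}$$
*has diameter at most $4P\sqrt\lambda$.*

*Proof* For fixed $c$ and $W$, the function $\tilde v=\min(v,1+\max_Xf_c)$ is nonincreasing and varies by at most $9nM$. Thus
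$$\mathbb E[\tilde v(r-\lambda)-\tilde v(r+\lambda)]\le18nM\lambda/\sigma.$$
Since $P\lambda<1$, Markov's inequality gives (17) whenever $v(r)<\infty$, except with probability $P^{-1/2}$.

Now fix $r$ and $W$, and let $K$ be the set of $\eta$-zeros with $\|x\|_\infty\le r+\lambda$. We may assume $K\neq\emptyset$. Fix also all components of $c$ except $c_j$, and put $\gamma=n/P$. For $u\in\mathbb R$, let $\xi(u)$ be the $j$th coordinate of a minimizer over $K$ of
$$f(x)-\sum_{i\ne j}c_ix_i-\gamma x_j^2-ux_j.$$
For $c_j=u+2\gamma\xi(u)$, completing the square gives
$$f_c(x)-\min_Kf_c\ge\gamma(x_j-\xi(u))^2\qquad(x\in K).$$
The function $\xi$ is nondecreasing with values in $[-2,2]$. So the values $u+2\gamma\xi(u)$ omit a set of measure at most $8\gamma$.

Except with probability $4n\gamma/\sigma\le P^{-1/2}$, such a bound therefore holds for every $j$. A minimizer $x_0$ of $f_c$ on $K$ then satisfies $f_c(x)-f_c(x_0)\ge\|x-x_0\|^2/P$ on $K$. This bounds the diameter of $\Sigma_\lambda$. □

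**Theorem 3** *Let $\eta$ be given by (3), with a possibly larger absolute constant $C$. With probability at least $1-\theta$, either $v(r)=\infty$, or (16) has a feasible point $x^*$ with*
$$s^*:=s_m(G'(x^*))\ge\eta,\qquad\|x^*\|_\infty\le r-\eta,\qquad f_c(x^*)\le v(r)+\theta.$$
*If $m=n$, one may require in addition that $x^*$ is the unique global minimizer, and that every $\eta$-zero $x\in[-r,r]^n$ with $f_c(x)\le f_c(x^*)+\eta$ lies in $B(x^*,s^*/(4M))$.*

*Proof* Again the assertion becomes weaker as $\eta$ decreases.

Let first $m<n$. Put $\lambda=P^{-2}$, and take for $\eta$ the value that Theorem 2 provides with $\lambda^3$ in place of $\theta$. Conditionally on $c$ and $r$, apply that theorem to the sets
$$\{x:\ \|x\|_\infty\le r-\lambda,\ f_c(x)\le y\},\qquad y\in\lambda\mathbb Z.$$
At most $P/\lambda$ of these sets are distinct, so all applications succeed except with probability $P\lambda^2$. If $v(r)<\infty$, use (17) and choose $y\in[v(r-\lambda),v(r-\lambda)+\lambda]$. We obtain an $\eta$-regular zero $x^*$ with $\|x^*\|_\infty\le r-\lambda/2$ and $f_c(x^*)\le v(r)+2P\lambda$.

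Now let $m=n$. Use the sequences from the proof of Theorem 2, with $\eta=\eta_0$ and $k_{\nu+1}=0$. Assume the conclusion of Lemma 3 for $\lambda=\rho_j^8$, $0\le j\le\nu+1$. Suppose that $v(r)<\infty$, and let $\bar x$ be the lexicographically first point attaining $v(r)$. We show inductively that, outside events of small probability,
$$s_{n-k_j}(G'(\bar x))\ge3\rho_j\qquad(0\le j\le\nu+1).\tag{18}$$
For $j=0$ there is nothing to prove.

For the step from $j$ to $j+1$, put $\rho=\rho_j$ and $\lambda=\rho^8$. As in the proof of Theorem 2, choose a grid whose cores contain $\bar x$ except with probability $2n\rho$, and reveal the noise down to $\rho^{10}$. Apply Proposition 4, conditionally on $c$ and $r$, to the at most $P/\lambda$ distinct sets
$$\{x\text{ in a core}:\ \|x\|_\infty\le r,\ f_c(x)\le y,\ s_{n-k_j}(H'(x))\ge2\rho\},\qquad y\in\lambda\mathbb Z.$$
We take $k=k_j$ and $l=k_{j+1}+1$. Since $p=0$, this is allowed even for $k=l=1$. All applications succeed except with probability $P\rho^2$.

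The set with $y\in[v(r),v(r)+\lambda]$ contains $\bar x$. By (17), both $\bar x$ and the point $x$ supplied by Proposition 4 belong to $\Sigma_\lambda$. Hence $\|x-\bar x\|\le4P\rho^4\le\rho^3/4$, and Proposition 4 gives (18) for $j+1$.

Finally put $\rho=\rho_{\nu+1}$ and $\lambda=\rho^8$. A point $x'$ attaining $v(r-\lambda)$ lies in $\Sigma_\lambda$, as does $\bar x$. By (18), $s_n(G'(x'))\ge2\rho$. Proposition 1 gives a zero $x^*$ within $\eta/\rho\le\lambda/2$ of $x'$. It satisfies
$$s^*\ge\rho,\qquad\|x^*\|_\infty\le r-\lambda/2,\qquad f_c(x^*)\le v(r+\lambda)+2P\lambda.$$
Every $\eta$-zero in $[-r,r]^n$ with value at most $f_c(x^*)+\eta$ lies in $\Sigma_\lambda$. It is therefore within $4P\rho^4\le s^*/(4M)$ of $x^*$. By Proposition 1, $x^*$ is the only zero in that ball, so it is the unique global minimizer.

The failure probabilities add up to at most $3(\nu+2)P^{-1/2}\le\theta$. □

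Theorem 3 bounds the depth of a verified search. Let $K=M+\sqrt n+\sigma\|W\|$, a Lipschitz constant for both $G$ and $f_c$. Subdivide $[-r,r]^n$ into boxes of diameter at most $h$, and treat a box with center $z$ as follows.

- Discard it if $\|G(z)\|>Kh$.
- Otherwise assign to it the lower bound $f_c(z)-Kh$.
- If Proposition 1 gives an inclusion region inside $[-r,r]^n$, record the upper bound $f_c(z)+Kr^i$.

These operations are valid for every outcome of the perturbation.

**Corollary 1** *Let $h=\eta^3$, with $\eta$ as in Theorem 3. With probability at least $1-2\theta$, either all boxes are discarded, or the least lower bound and the least upper bound differ by at most $2\theta$. If $m=n$, then in the second case a single computed exclusion region contains all boxes whose lower bound does not exceed the least upper bound.*

*Proof* If $C$ is large and $W$ is tame, then $M\le K\le\eta^{-1/4}/100$. The center of a retained box is then an $\eta$-zero, so its lower bound is at least $v(r)-Kh$.

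At the center of a box containing $x^*$, Proposition 1 applies with $s\ge s^*-Mh\ge\eta/2$ and $r^i\le\eta^{7/4}$. The inclusion region lies in $[-r,r]^n$, and the upper bound is at most $f_c(x^*)+\eta/2$. This proves the first assertion.

For $m=n$, Theorem 3 places the centers of all remaining boxes in $B(x^*,s^*/(4M))$. These boxes lie in the exclusion region just obtained, whose radius is at least $s^*/M-h$. □

**Remark 1**

- The results concern the perturbed problem. The perturbation is dense and does not preserve sparsity.
- Corollary 1 bounds the number of bisections per coordinate. The number of boxes may still be exponential in $n$.
- For $m<n$ we verify a nearly optimal feasible point. We do not obtain an exclusion region for the Karush–John conditions at the minimizer.
- We do not know whether the exponent in (3) can be replaced by a constant.

## 7 Examples

**Example 1** Perturbing only the right-hand side is not enough. Let $n=2N$ and identify $\mathbb R^n$ with $\mathbb C^N$. Fix a smooth map $\psi:\mathbb C\to\mathbb C$ with $\psi(z)=z^2/(2|z|^2)$ for $|z|\ge\frac14$, and consider
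$$z_1-\tfrac12=b_1,\qquad z_{j+1}-\psi(z_j)=b_{j+1}\qquad(1\le j<N).$$
The left-hand side $F$ satisfies (1) with an absolute constant $M$. Whenever all $|b_j|\le0.05$, the unique solution has $0.45\le|z_j|\le0.55$.

Put $h_1=iz_1/|z_1|$ and $h_{j+1}=\psi'(z_j)h_j$, where $\psi'$ is the real derivative. This derivative annihilates the radial direction. It maps the unit angular direction at $z_j$ to $1/|z_j|$ times the unit angular direction at $\psi(z_j)$. The angle between $\psi(z_j)$ and $z_{j+1}$ has sine at most $0.1$. So the angular component of $h_j$ grows in each step by a factor of at least $\sqrt{0.99}/0.55>1.8$.

Since $F'(z)h=(h_1,0,\dots,0)$, we get $s_n(F'(z))\le1.8^{1-N}$ for every such $b$.

**Example 2** Theorem 2 cannot be extended to all zeros. Write $x=(u,y)\in\mathbb R^{n-1}\times\mathbb R$, and let
$$F_j=u_j^2-\tfrac14\quad(j<n),\qquad F_n=y^2-g(u).$$
Here $g$ is a sum of bump functions with disjoint supports. It equals a constant $g_a\in[-0.1,0.1]$ on $B(a,\frac14)$ for each vertex $a\in\{\pm\frac12\}^{n-1}$. Again (1) holds with an absolute constant $M$.

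Let $\sigma\le c_0/n$ with a small absolute constant $c_0$, and suppose that $\|W\|\le3\sqrt n$. This has probability tending to $1$. Near each vertex $a$, the first $n-1$ equations of (2) define a smooth curve $u_a(y)\in B(a,\frac14)$ for $|y|\le1$. Along it, the last equation reads $\psi_a(y)=g_a$. The function $\psi_a$ does not depend on $g$, and it differs from $y^2$ by $O(c_0)$ in the $C^2$ norm. Thus $\psi_a''\ge1$, and $\psi_a$ has a minimum $\beta_a\in[-0.05,0.05]$ near $y=0$.

Choose the constants $g_a$ independently and uniformly. For each of the $2^{n-1}$ vertices, the event $0<g_a-\beta_a<2^{-n/2}$ has probability $5\cdot2^{-n/2}$ when $n$ is large. Given $W$, these events are independent, and each produces two zeros at distance $O(2^{-n/4})$.

By Fubini's theorem there is a fixed $F$ for which (2) has such a pair of zeros with probability tending to $1$ as $n\to\infty$. No ball of larger radius around either of them is free of further zeros.

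## References

Beier R, Vöcking B (2006) Typical properties of winners and losers in discrete optimization. SIAM Journal on Computing 35:855–881

Bolte J, Hochart A, Pauwels E (2018) Qualification conditions in semialgebraic programming. SIAM Journal on Optimization 28:1867–1891

Bürgisser P, Cucker F (2011) On a problem posed by Steve Smale. Annals of Mathematics 174:1785–1836

Carbery A, Wright J (2001) Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Mathematical Research Letters 8:233–248

Cucker F, Krick T, Malajovich G, Wschebor M (2012) A numerical algorithm for zero counting. III: Randomization and condition. Advances in Applied Mathematics 48:215–248

Du K, Kearfott RB (1994) The cluster problem in multivariate global optimization. Journal of Global Optimization 5:253–265

Füllner C, Kirst P, Stein O (2021) Convergent upper bounds in global minimization with nonlinear equality constraints. Mathematical Programming 187:617–651

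Gopalan P, Meka R, Reingold O (2013) DNF sparsification and a faster deterministic counting algorithm. Computational Complexity 22:275–310

Kaufman R (1968) On Hausdorff dimension of projections. Mathematika 15:153–155

Mulmuley K, Vazirani UV, Vazirani VV (1987) Matching is as easy as matrix inversion. Combinatorica 7:105–113

O'Donnell R (2014) Analysis of Boolean functions. Cambridge University Press, Cambridge

O'Donnell R, Servedio RA, Tan LY (2020) Fooling Gaussian PTFs via local hyperconcentration. In: Proceedings of the 52nd ACM Symposium on Theory of Computing

Sankar A, Spielman DA, Teng SH (2006) Smoothed analysis of the condition numbers and growth factors of matrices. SIAM Journal on Matrix Analysis and Applications 28:446–476

Schichl H, Markót MC, Neumaier A (2014) Exclusion regions for optimization problems. Journal of Global Optimization 59:569–595

Schichl H, Neumaier A (2004) Exclusion regions for systems of equations. SIAM Journal on Numerical Analysis 42:383–408

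Spingarn JE, Rockafellar RT (1979) The generic nature of optimality conditions in nonlinear programming. Mathematics of Operations Research 4:425–430

Yomdin Y (1983) The geometry of critical and near-critical values of differentiable mappings. Mathematische Annalen 264:495–515
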